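\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{\LARGE \bf Complexity and Periodicity of Optimal Patrols for a Car-Like Robot visiting a Cycle of Waypoints with Field of View Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies a Reeds-Shepp robot that patrols $n$ waypoints in a fixed cyclic order and meets each one with a heading in a given interval. The headings may change from lap to lap, and the aim is to minimize the long-run length per lap. Determining this length to an accuracy $\varepsilon$ given in binary is shown to be PSPACE-complete, although there is one robot, no obstacle and no choice of order. The hard instances have exponentially close waypoints. Suppose instead that consecutive waypoints are more than four turning radii apart, and that either the headings are unconstrained or no three consecutive waypoints are nearly collinear. Then a patrol within $\varepsilon$ of the optimum is found in time polynomial in the input size and $\log(1/\varepsilon)$. The same holds for a single pass through the waypoints, which is NP-hard in general. With this spacing and unconstrained headings, some optimal patrol repeats after two laps whenever $n$ is odd. In contrast, there are rhombi whose four corners admit no periodic optimal patrol.
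\end{abstract}

\section{Introduction}

Given a cyclic list of waypoints and a car-like robot, this article asks how the robot should drive around the list forever so that its average lap is as short as possible. Each waypoint carries a field of view constraint, {\it i.e.}, an interval of permitted headings. The robot is the Reeds-Shepp vehicle \cite{RS}, which has a minimum turning radius $\rho$ and may drive in reverse. We call this the {\it patrol problem}.

Rathinam, Manyam and Zhang \cite{RMZ} studied this vehicle and these constraints for one pass through an ordered list and for one closed tour. By cutting each interval into $k$ sectors, they obtained lower and upper bounds that differ by $O(n\rho/k)$, and they left open how to find optimal solutions. In a monitoring mission, the waypoints are visited again and again. Repeating one tour forces the same headings on every lap, which the mission does not require. The heading is a real number carried from one lap to the next. Our objective is to find out how this affects the complexity of the problem, and whether an optimal patrol repeats at all.

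Earlier work on ordered waypoints mostly concerns a single pass of the forward-only Dubins vehicle. It includes approximation algorithms \cite{RK}, necessary conditions \cite{Kaya} and iterative dynamic programming \cite{Frego}. The closest result is due to Goaoc, Kim and Lazard \cite{GKL}. For waypoints at least $4\rho$ apart, they reduce the problem to a family of convex programs, whose number can be exponential in $n$.

Cyclic schedules for robots without motion constraints are studied by Afshani {\it et al.} \cite{Afshani}. Orlin \cite{Orlin} showed that periodic versions of many combinatorial problems are PSPACE-complete. Ho and Ouaknine \cite{HO} proved this for cyclic routing with revisit deadlines, where the order must be chosen and each target has its own clock. Here the order is given, and the only state is one angle.

Several of our tools are borrowed. The reduction starts from a theorem of Fearnley and Jurdzi\'nski \cite{FJ}. The equality of the two arcs at a waypoint is known for the Dubins vehicle \cite{GKL,RK}. The exchange inequality uses an argument of Topkis \cite{Topkis}. Potentials, non-crossing of minimizers and rotation numbers come from the theory of the Frenkel-Kontorova model \cite{Aubry,CG}. Bousch and Mairesse \cite{BM} obtained aperiodic optima from a continuously varying rotation number in their work on matrix products.

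\subsection{Contributions:}

\begin{itemize}
\item The patrol problem is PSPACE-complete when the accuracy is given in binary, and the single-pass problem is NP-hard (section \ref{sec:hard}). These results concern high accuracy and exponentially close waypoints. A grid of headings always gives error $\varepsilon$ in time polynomial in the input size and $\rho/\varepsilon$.
\item Let consecutive waypoints be more than $4\rho$ apart, and let either all headings be unconstrained or no three consecutive waypoints be nearly collinear. Then both problems are solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$ (sections \ref{sec:structure} and \ref{sec:alg}).
\item For this spacing and unconstrained headings, two laps suffice when $n$ is odd, while for $n=4$ there may be no periodic optimal patrol (section \ref{sec:period}).
\end{itemize}

\section{Review of known results}

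Lengths are scaled so that $\rho=1$. Write $e(\theta)=(\cos\theta,\sin\theta)$. The position $p$ and the heading $\theta$ obey
\begin{equation}\label{eq:model}
\dot p=u_1e(\theta),\qquad \dot\theta=u_2,\qquad |u_1|\le1,\quad |u_2|\le 1 .
\end{equation}
As usual, $C$ is an arc of radius 1, $S$ is a line segment and $|$ is a cusp.

\begin{fact}[\cite{RS,ST,SL}]\label{f:RS}
The least time between two configurations under \eqref{eq:model} is the length of a shortest Reeds-Shepp path. Some shortest path has one of the following forms, in which pieces may vanish:
\begin{enumerate}
\item $C|C|C$, of length at most $\pi$;
\item $C|CC$, $CC|C$ or $C|CC|C$, with each arc at most $\pi/2$;
\item $CC|CC$, with each arc at most $\pi/3$;
\item a segment $S$ continued at each end either by an arc of at most $\pi/2$, or by an arc of $\pi/2$, a cusp and an arc of at most $\pi$. The heading keeps its sense of rotation across these cusps.
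\end{enumerate}
\end{fact}

Since \eqref{eq:model} allows turning in place, the shortest length is 1-Lipschitz in each end heading.

\begin{fact}[\cite{FJ}]\label{f:counter}
The following problem is PSPACE-hard. The input consists of binary integers $X\ge1$ and $s,t\in[0,X]$, and a list of integer rules $(l,r,v)$ with $[l,r]\subseteq[0,X]$ and $[l+v,r+v]\subseteq[0,X]$. Such a rule may replace $x\in[l,r]$ by $x+v$. The question is whether $t$ can be reached from $s$.
\end{fact}

This is reachability for one-counter automata whose counter is bounded by a binary number $b$. Location $j$ with counter value $c$ is written as the integer $j(b+1)+c$.

\begin{fact}[\cite{GLS,Schrijver}]\label{f:SFM}
Let a family of subsets of a finite set be closed under union and intersection. Suppose we know its smallest member and, for each element, the smallest member containing that element, if there is one. Then a rational submodular function on the family can be minimized in polynomial time from an evaluation oracle.
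\end{fact}

\section{Patrol Problem Statement}

The waypoints are $p_0,\dots,p_{n-1}$, with indices extended periodically. Locations may repeat. The field of view $I_i$ is a closed arc of headings or the whole circle. The input gives rational coordinates, and rational direction vectors for the ends of the arcs. The headings are {\it free} if every $I_i$ is the whole circle.

Leg $i$ joins $p_i$ to $p_{i+1}$, and $p_{i+1}-p_i=D_ie(\omega_i)$. Let $d_i(\theta,\theta')$ be the shortest length from $(p_i,\theta)$ to $(p_{i+1},\theta')$. A {\it patrol} is a sequence of headings $\theta_i\in I_i$, $i\ge0$. Its cost is
\[
\limsup_{q\to\infty}\frac1q\sum_{i=0}^{qn-1}d_i(\theta_i,\theta_{i+1}),
\]
and $\lambda$ denotes the infimum of the costs. A patrol is {\it periodic with $q$ laps} if $\theta_{i+qn}=\theta_i$ for all $i$. The {\it single-pass problem}, which is the first variant in \cite{RMZ}, is to minimize $\sum_{i=0}^{n-2}d_i(\theta_i,\theta_{i+1})$.

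An instance is {\it separated} if every $D_i>4$. In a separated instance, waypoint $i$ is {\it flat} if
\begin{equation}\label{eq:flat}
\operatorname{dist}(\omega_i-\omega_{i-1},\pi\Z)\le\arcsin\frac{2}{D_{i-1}}+\arcsin\frac2{D_i}.
\end{equation}
This is the precise meaning of ``nearly collinear'' above. The algorithm needs the following hypothesis.

\medskip\noindent{\bf (H)} {\it The instance is separated, and either the headings are free or no waypoint is flat.}\medskip

For a single pass, (H) refers only to the legs and interior waypoints of that pass.

\section{PSPACE-completeness of the Patrol Problem}\label{sec:hard}

\begin{theorem}\label{t:pspace}
Given an instance and binary rational numbers $c<c'$ such that $\lambda\le c$ or $\lambda\ge c'$, it is PSPACE-complete to decide which inequality holds.
\end{theorem}

The proof stores a counter in the heading. To move a short distance sideways at least cost, the robot must rotate by a definite angle, but it may rotate in either direction. The fields of view test the counter. We begin with the upper bound.

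\begin{lemma}\label{l:member}
The problem in Theorem \ref{t:pspace} can be solved in polynomial space.
\end{lemma}
\begin{proof}
Put $\varepsilon=c'-c$. Replace each $I_i$ by a grid of spacing at most $\varepsilon/(8n)$. Using Fact \ref{f:RS}, evaluate leg lengths with error at most $\varepsilon/(8n)$. The least cost per lap changes by less than $\varepsilon/2$. It is now attained by a simple cycle in a graph of exponential size. Such a cycle can be guessed one vertex at a time, keeping only its first vertex, current vertex, length and number of legs. Savitch's theorem removes the guessing.
\end{proof}

\subsection{A cyclic program}

Take an instance of Fact \ref{f:counter} and append the {\it reset} rule $(t,t,s-t)$. Let $k$ be the resulting number of rules and $V$ the sum of their increments $v$. Set
\[
M=8(X+1),\qquad G=M(k+3)X .
\]
A {\it step} $(w,J)$ is either taken, which adds $w$ to the counter $x$, or skipped. In both cases it then requires $x\in J$. A {\it round} consists of the three steps
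\begin{equation}\label{eq:steps}
(G,\,[0,G+r]),\qquad(-2G,\,[l-G,X]),\qquad(G+v,\,[0,X])
\end{equation}
for each rule $(l,r,v)$ in turn, followed by $(G-V,[0,X])$ and $(-G,[0,X])$. A {\it run} starts from an integer in $[0,X]$ and executes rounds, meeting every requirement.

Start \eqref{eq:steps} from $x\in[0,X]$. Since $G>2X$, the second requirement fails if exactly one of the first two steps is taken. The third fails unless the last step agrees with them. All three can be taken exactly when $l\le x\le r$, and they then add $v$. The two final steps of a round can never be taken, because $|V|\le kX$. Thus each round offers each rule once.

Denote the steps of a round by $(w_j,J_j)$, and put $W_j=w_1+\dots+w_j$. The two final steps make the sum over a round zero.

\subsection{The waypoints}

Let $\eta=G^{-C_0}$ for a sufficiently large integer constant $C_0$. We write $O^*(\eta^a)$ for a quantity bounded in absolute value by $G^{C}\eta^a$, where the constant $C$ does not depend on $C_0$. After step $j$, a real value $x$ is {\it represented} by the heading $\eta(2x-W_j)$. Taking the step changes this heading by $w_j\eta$, and skipping it changes it by $-w_j\eta$.

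One lap consists of two rounds. Step $j$ is a vertical leg whose ends are at distance
\[
\delta_j=\tfrac14(1-\eta)(w_j\eta)^2 .
\]
It points up in the first round and down in the second, so the lap closes. The field of view at its end consists of the headings that represent values within $1/4$ of $J_j$. To make the data rational, a boundary angle $\phi$ is replaced by the direction $(1,\phi)$. This moves it by $O^*(\eta^3)$.

Two {\it toll legs} are inserted in each round, after the first step of the reset rule. Let $p$ be the current waypoint and let $\phi_0$ be the heading that represents $G+t$ there. The toll legs go to $p+\eta^2(1,\phi_0)$ and back to $p$, with unconstrained headings. The whole instance has polynomial size. Put
\[
B=\eta\sum_j|w_j|,\qquad \Gamma=4\eta\sqrt{2\eta G}.
\]
We will see that a round costs about $B$ if the reset is taken and about $B+\Gamma$ otherwise.

\begin{lemma}\label{l:track}
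(a) If the end headings of the leg of step $j$ are $O^*(\eta)$ and differ by $\pm w_j\eta$, then its shortest length is at most $|w_j|\eta$.

(b) Consider a feasible path through at most $M$ consecutive rounds, whose length exceeds $B$ times the number of rounds by at most $O^*(\eta^{3/2})$. Then each leg of step $j$ has length at least $|w_j|\eta-O^*(\eta^2)$, and each toll leg has length $O^*(\eta^{3/2})$. Moreover, some run stays within distance $1$ of the values represented by the headings.
\end{lemma}
\begin{proof}
(a) Apply Lemma \ref{l:short}(b) of the appendix with $a=|w_j|\eta$. The middle heading is $O^*(\eta)$, so the first ratio in \eqref{eq:reach} is $O^*(\eta^2)$. The second is at most $1-\eta+O^*(\eta^2)$.

(b) The first heading and the total length are $O^*(\eta)$. Hence all headings along the path are $O^*(\eta)$. Let a leg of step $j$ have length $T$ and heading range $R$. Lemma \ref{l:short}(a) gives
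\begin{equation}\label{eq:stab}
T^2-(T-R)^2\ge(w_j\eta)^2(1-O^*(\eta)).
\end{equation}
Thus $T\ge|w_j|\eta-O^*(\eta^2)$. The bound on the total length now gives $T\le|w_j|\eta+O^*(\eta^{3/2})$ and the claim about toll legs. By \eqref{eq:stab}, $T-R=O^*(\eta^{5/4})$. The net change of heading has absolute value between $2R-T$ and $T$, so it equals $\pm w_j\eta+O^*(\eta^{5/4})$.

Each step therefore changes the represented value by $0$ or $w_j$, up to $O^*(\eta^{1/4})$. A toll leg changes it by $O^*(\eta^{1/2})$. These errors add up to less than $1/8$. Round the initial value to the nearest integer and make the same choices exactly. The resulting integers stay within $5/8$ of the represented values. They are at distance less than 1 from the intervals $J_j$, and hence lie in them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pspace}]
Let the heading $\theta$ before the toll legs represent a value in $[-1,X+1]$, and put $\psi=|\theta-\phi_0|$. Then $\psi=2\eta G(1+\zeta)$ with $|\zeta|\le1/M$, so
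\begin{equation}\label{eq:toll}
(1-1/M)\Gamma\le4\eta\sqrt\psi\le(1+1/M)\Gamma .
\end{equation}

Suppose $t$ is reachable. Then there is a closed run of at most $X+1=M/8$ rounds that contains a reset. Repeat it forever and follow it exactly, using Lemma \ref{l:track}(a). In a round with the reset, the heading before the toll legs is $\phi_0$, and these legs cost $O^*(\eta^2)$. In any other round, apply Lemma \ref{l:short}(b) to the first toll leg with $a=2\eta\sqrt\psi\,(1+\eta^{1/4})$. The left side of \eqref{eq:reach} is at most $1-2\eta^{1/4}+O^*(\eta^{1/2})<1$. Return along the same path, which restores the heading. By \eqref{eq:toll},
\begin{equation}\label{eq:yes}
\lambda/2\le B+(1-8/M)(1+1/M)\Gamma+O^*(\eta^{7/4})\le B+(1-7/M)\Gamma+O^*(\eta^{7/4}).
\end{equation}

Suppose $t$ is not reachable. Consider $M$ consecutive rounds of any patrol, and assume their length is at most $M(B+\Gamma)$. Lemma \ref{l:track}(b) gives a run. It contains at most one reset, since between two resets it would lead from $s$ to $t$. In each round without a reset, the heading stays within $O^*(\eta^{3/2})$ of $\theta$ on the toll legs. Lemma \ref{l:short}(a) then bounds each of these legs below by $2\eta\sqrt\psi-O^*(\eta^2)$. The $M$ rounds thus have length at least
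\[
MB+(M-1)(1-1/M)\Gamma-O^*(\eta^2).
\]
This bound also holds if their length exceeds $M(B+\Gamma)$. Hence
\begin{equation}\label{eq:no}
\lambda/2\ge B+(1-2/M)\Gamma-O^*(\eta^2).
\end{equation}
For large $C_0$, the error terms in \eqref{eq:yes} and \eqref{eq:no} are less than $\Gamma/M$. So rational numbers $c<c'$ that separate the two cases can be computed in polynomial time. Lemma \ref{l:member} completes the proof.
\end{proof}

\begin{corollary}\label{c:NP}
The gap question of Theorem \ref{t:pspace} is NP-hard for the single-pass problem.
\end{corollary}
\begin{proof}
Take a Subset Sum instance with positive integers $w_j$ and target $t\le\sum_jw_j$. Put $G=2+\sum_jw_j$. Use one round with the steps $(w_j,[0,G])$ and no toll legs, and require $x=0$ at the start and $x=t$ at the end. A solution gives a path of length at most $B$ by Lemma \ref{l:track}(a). By the proof of Lemma \ref{l:track}(b), a path of length at most $B+\eta^{3/2}$ gives a solution.
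\end{proof}

\section{Structure of optimal solutions for separated waypoints}\label{sec:structure}

\subsection{The length of a leg}

Define
\[
h(t)=\operatorname{sgn}(t)\,(1-|\cos t|),\qquad g(t)=\int_0^th(s)\,ds .
\]
The function $h$ is 1-Lipschitz and bounded by 1. The function $g$ is even and strictly increasing in $|t|$, and $g(t)+g(\pi-t)=\pi-2$ for $0\le t\le\pi$. Let $\hat g(t)$ equal $g(t)$ for $|t|\le\pi/2$ and $|t|-1$ otherwise. Then $\hat g\ge g$, and $\hat g$ is convex, strictly so on $[-\pi/2,\pi/2]$.

For a leg with $D>4$, put
\begin{equation}\label{eq:F}
F(a,b)=\max_{|u|\le\pi/4}\big[D\cos u+g(a-u)+g(b-u)\big].
\end{equation}
Since $D/\sqrt2>2$, the bracket is strictly concave in $u$ and its maximizer is interior. The maximizer is characterized by
\begin{equation}\label{eq:stat}
-D\sin u=h(\alpha)+h(\beta),\qquad\alpha=a-u,\quad\beta=b-u .
\end{equation}
In particular $|u|\le\arcsin(2/D)<\pi/6$. We call $\alpha$ and $\beta$ the {\it arcs}. As the maximizer is unique, $F$ is differentiable, with gradient $(h(\alpha),h(\beta))$.

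The same statements hold if either copy of $g$ is replaced by another function whose derivative is 1-Lipschitz and bounded by 1. Replacing $g$ by $\hat g$ at one end cannot decrease $F$. It leaves $F$ unchanged if the arc at that end lies in $[-\pi/2,\pi/2]$, since $u$ remains stationary. Let $\hat F$ be the result of replacing both copies.

\begin{lemma}\label{l:formula}
For a leg with $D>4$ and direction $\omega$, the length $d(\theta,\theta')$ is the minimum of $F(a,b)$ over
\[
\Omega\in\omega+\pi\Z,\qquad a\equiv\theta-\Omega,\quad b\equiv\theta'-\Omega\pmod{2\pi}.
\]
The minimum is attained with both arcs in $[-\pi,\pi]$.
\end{lemma}
\begin{proof}
Consider the following path. The heading turns at unit rate from $\Omega+u+\alpha$ to $\Omega+u$, stays there for a time $s\ge0$, and turns at unit rate to $\Omega+u+\beta$. The robot moves at unit speed, always in the gear that advances in the direction $e(\omega+u)$. A turn through $\alpha$ advances by $\ell(\alpha)=|\alpha|-g(\alpha)\ge0$ and moves to the left by $h(\alpha)$. So the path joins the waypoints exactly when \eqref{eq:stat} holds and
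\begin{equation}\label{eq:s}
D\cos u=s+\ell(\alpha)+\ell(\beta).
\end{equation}
In that case we may take $|u|<\pi/6$, and the length is $D\cos u+g(\alpha)+g(\beta)=F(\alpha+u,\beta+u)$.

Two arcs of at most $\pi/2$ that meet at a cusp span a distance of at most 2. Indeed, their chords are at most $\sqrt2$ and enclose an angle of at most $\pi/2$. It follows that the first three forms in Fact \ref{f:RS} span at most 4. Hence some shortest path has the fourth form, which is a path of the kind just described. Thus $d$ is one of the values $F(a,b)$.

Conversely, take any admissible $\Omega,a,b$. Let $g^\circ\le g$ be the $2\pi$-periodic function equal to $g$ on $[-\pi,\pi]$. Let $u$ maximize \eqref{eq:F} with $g^\circ$ in place of $g$, and reduce $a-u$ and $b-u$ modulo $2\pi$ to $\alpha,\beta\in[-\pi,\pi]$. Then \eqref{eq:stat} holds. Define $s$ by \eqref{eq:s}. Each of the two turns spans at most 2, so $s<0$ would give $D\le4$. We therefore get a path, and its length satisfies $d\le F(\alpha+u,\beta+u)\le F(a,b)$.
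\end{proof}

\begin{lemma}\label{l:super}
The function $\hat F$ is convex. For $a<a'$ and $b<b'$,
\[
\hat F(a,b')+\hat F(a',b)\le\hat F(a,b)+\hat F(a',b').
\]
The inequality is strict if both arcs at $(a,b)$ lie in $(-\pi/2,\pi/2)$.
\end{lemma}
\begin{proof}
A maximum of convex functions is convex. Let $u$ and $u'$ be the maximizers at $(a,b')$ and $(a',b)$. Put $u_+=\max(u,u')$ and $u_-=\min(u,u')$. Convexity of $\hat g$ gives
\begin{align*}
\hat g(a-u)+\hat g(a'-u')&\le\hat g(a-u_+)+\hat g(a'-u_-),\\
\hat g(b'-u)+\hat g(b-u')&\le\hat g(b-u_+)+\hat g(b'-u_-).
\end{align*}
Using $u_+$ at $(a,b)$ and $u_-$ at $(a',b')$ proves the inequality.

Equality forces $u_+$ and $u_-$ to be the maximizers at these two points. Under the extra hypothesis, $\hat g$ is then strictly convex near $a-u_+$ and $b-u_+$. If $u\ne u'$, one of the two displayed inequalities is strict. If $u=u'$, the same $u$ is stationary at $(a,b)$ and at $(a',b')$. This is impossible, because $\hat g'(a-u)+\hat g'(b-u)<\hat g'(a'-u)+\hat g'(b'-u)$.
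\end{proof}

\subsection{Regular waypoints}

By Lemma \ref{l:formula}, every heading sequence has a {\it lift}. This is a choice of real representatives $\theta_i$ and numbers $\Omega_i\in\omega_i+\pi\Z$ such that
\[
d_i(\theta_i,\theta_{i+1})=F_i(\theta_i-\Omega_i,\theta_{i+1}-\Omega_i),
\]
with all arcs in $[-\pi,\pi]$. Let $u_i$ be the maximizer on leg $i$, and put $\chi_i=\Omega_i+u_i$. The class of $\Omega_i$ modulo $2\pi$ is the {\it gear} of the leg. The arcs before and after waypoint $i$ are $\beta_i=\theta_i-\chi_{i-1}$ and $\alpha_i=\theta_i-\chi_i$.

Waypoint $i$ is {\it pinned} if $\theta_i$ is an end of the arc $I_i$. It is {\it regular} if
\[
\alpha_i=-\beta_i,\qquad|\beta_i|<\pi/2,\qquad|\Omega_i-\Omega_{i-1}|<\pi .
\]

\begin{lemma}\label{l:regular}
Assume (H). Suppose waypoint $i$ is not pinned, and that the total length of its two legs cannot be reduced by changing $\theta_i$. If the headings are free, suppose this remains so when $\theta_{i+1}$ may also be changed by $\pi$. Then waypoint $i$ is regular in every lift.
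\end{lemma}
\begin{proof}
Write $\alpha=\alpha_i$ and $\beta=\beta_i$. Since $d\le F$, with equality in the lift, $\theta_i$ is a local minimum of $F_{i-1}+F_i$. Hence
\begin{equation}\label{eq:balance}
h(\alpha)+h(\beta)=0 .
\end{equation}
This leaves three cases:
\begin{enumerate}
\item $\alpha=-\beta$ and $\pi/2<|\beta|<\pi$;
\item $\beta-\alpha\in\pi\Z$ and $g(\alpha)+g(\beta)\ge\pi-2$;
\item $\alpha=-\beta$ and $|\beta|<\pi/2$.
\end{enumerate}
On either leg, let $\Psi(u)$ be the bracket in \eqref{eq:F} without the term for waypoint $i$. On $|u|\le\pi/6$ we have $\Psi''\le1-2\sqrt3<-2$ almost everywhere. At the maximizer, $\Psi'$ equals $h(\beta)$ on the first leg and $h(\alpha)$ on the second.

{\it Case 1 is impossible.} As $\theta_i$ varies, the relation $\Psi'(u)=h(\beta)$ gives $2|\Delta u|\le|\Delta\beta|$. Since $\Delta\theta_i=\Delta\beta+\Delta u$, the arc $\beta$ increases strictly with $\theta_i$. So does $\alpha$. The derivative $h(\alpha)+h(\beta)$ is then strictly decreasing, and $\theta_i$ is a strict local maximum.

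{\it Case 2 is impossible.} Here $\chi_i-\chi_{i-1}\in\pi\Z$. So waypoint $i$ is flat, and by (H) the headings are free. Replace $\theta_i$ by $\chi_{i-1}$, and add $\chi_{i-1}-\chi_i$ to $\Omega_i$ and $\theta_{i+1}$. On either leg, let $v$ and $v+\Delta$ be the old and new maximizers. We have $|\Delta|\le\pi/3$, and so $g(\Delta)\le|\Delta|^3/6\le\Delta^2/4$. The new length of the leg is at most
\[
\Psi(v+\Delta)+g(\Delta)\le\Psi(v)+|\Delta|-\tfrac34\Delta^2\le\Psi(v)+\tfrac13 .
\]
The total length drops by at least $\pi-2-2/3>0$, a contradiction.

Thus case 3 holds. Put $\psi=\Omega_i-\Omega_{i-1}=2\beta+u_{i-1}-u_i$, and suppose $\psi\ge\pi$. The case $\psi\le-\pi$ is symmetric. Since $\pi$ lies between $2\beta$ and $\psi$, the waypoint is flat, so again the headings are free. Subtract $\pi$ from $\Omega_i$ and $\theta_{i+1}$, and put $\theta_i$ midway between $\Omega_{i-1}$ and the new $\Omega_i$.

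Use $\hat g$ for the two terms of waypoint $i$, which is exact before the change. For all $|u_{i-1}|,|u_i|\le\pi/6$, these terms sum to at least $2\hat g(\psi/2-\pi/6)$ before the change, by convexity. After it they sum to at most $2\hat g(\psi/2-\pi/3)$. The length strictly decreases, a contradiction.
\end{proof}

\subsection{Ordering the headings}

Let $\tau_i\in[0,\pi)$ be congruent to $\omega_i-\omega_{i-1}$ modulo $\pi$. At a regular waypoint,
\[
\Omega_i-\Omega_{i-1}=\tau_i-\pi z_i,\qquad z_i\in\{0,1\},
\]
and $\theta_i=(\chi_{i-1}+\chi_i)/2$ is within $\pi/6$ of $(\Omega_{i-1}+\Omega_i)/2$. The choices of $z_i$ and of the incoming gear give four disjoint closed {\it windows} on the circle. They have radius $\pi/6$, and their centers are $\pi/2$ apart. A heading in a window determines $z_i$, both gears, and the real numbers $\theta_i-\Omega_{i-1}$ and $\theta_i-\Omega_i$. The incoming gear groups the windows into two adjacent pairs. The outgoing gear groups them into the other two adjacent pairs.

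Let $\xi_i$ be a real number congruent to $(-1)^i\theta_i$ modulo $2\pi$. On the $\xi_i$-axis the windows repeat periodically. Call their pairs {\it incoming} and {\it outgoing blocks}. Number the outgoing blocks at $i$ and the incoming blocks at $i+1$ by consecutive integers from left to right, so that equal numbers have equal gears. Doing this along the sequence, we can also arrange that the two windows of incoming block $k$ belong to outgoing blocks $k$ and $k+1$.

A sequence $(\xi_i)$ is {\it consistent} if the two ends of each leg have the same block number. Headings in windows with matching gears, and in particular regular ones, have a consistent sequence. It is unique up to adding one multiple of $2\pi$ to all terms. Within a block, the arguments of $\hat F_i$ are $(-1)^i\xi_i$ and $(-1)^{i+1}\xi_{i+1}$, up to constants. So Lemma \ref{l:super} says that $\hat F_i$ is submodular in $(\xi_i,\xi_{i+1})$ there.

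A {\it potential} is a family of 1-Lipschitz functions $U_i=U_{i+n}$ on $I_i$ such that the reduced lengths
\[
r_i(\theta,\theta')=d_i(\theta,\theta')-\lambda/n+U_{i+1}(\theta')-U_i(\theta)
\]
are nonnegative. For free headings we also require $U_i(\theta+\pi)=U_i(\theta)$. A sequence $(\theta_i)_{i\in\Z}$ is {\it tight} if all its reduced lengths vanish.

\begin{lemma}\label{l:potential}
There is a potential with a tight sequence. Every periodic optimal patrol is tight. Under (H), every unpinned waypoint of a tight sequence is regular.
\end{lemma}
\begin{proof}
For a continuous $U$ on $I_0$, let $TU(\theta)$ be the minimum, over one lap starting with heading $\theta$, of its length plus $U(\theta_n)$. The map $U\mapsto TU-\min TU$ is a continuous self-map of the compact convex set of 1-Lipschitz functions with values in $[0,\pi]$. For free headings it preserves $\pi$-periodicity, since $d_i(\theta+\pi,\theta'+\pi)=d_i(\theta,\theta')$. Schauder's theorem gives $U_0$ with $TU_0=U_0+\lambda'$ for a constant $\lambda'$. Summing over laps shows that $\lambda'=\lambda$.

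Define the other $U_i$ backwards from $U_n=U_0$ by $\min_{\theta'}r_i(\theta,\theta')=0$. Successive minimizers form a forward sequence with zero reduced lengths. A limit of its shifts by whole laps is tight.

Over one period of an optimal periodic patrol, the nonnegative reduced lengths sum to zero, so they all vanish. Finally, an improvement of the kind in Lemma \ref{l:regular} would make a sum of two reduced lengths negative.
\end{proof}

\begin{lemma}\label{l:order}
Assume (H). Let two sequences be tight for the same potential and unpinned at $i$ and $i+1$, with consistent values $\xi$ and $\xi'$. Then $\xi_i-\xi_i'$ and $\xi_{i+1}-\xi'_{i+1}$ have the same sign, or are both zero.
\end{lemma}
\begin{proof}
This is clear if the block numbers on leg $i$ differ, so let them agree. If the signs were opposite, exchange the two headings at $i+1$. By Lemma \ref{l:super} and $d_i\le\hat F_i$, the two reduced lengths would have a negative sum.

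Suppose $\xi_i=\xi_i'$. The past of the first sequence followed by the future of the second is tight. Equation \eqref{eq:balance} gives $h(\alpha_i')=-h(\beta_i)=h(\alpha_i)$, so $\alpha_i'=\alpha_i$ and $u_i'=u_i$. Then \eqref{eq:stat} gives $\beta_{i+1}'=\beta_{i+1}$, and hence $\xi'_{i+1}=\xi_{i+1}$. The converse follows in the same way.
\end{proof}

\section{Algorithm $Patrol$ for separated waypoints}\label{sec:alg}

A {\it chain} is a stretch of $N$ consecutive legs whose interior headings lie in windows, satisfy the field of view constraints and have matching gears. A leg between interior waypoints is charged $\hat F_i$. There are two kinds of chains.

\begin{itemize}
\item In a {\it closed} chain, $N$ is an even multiple of $n$, all waypoints count as interior, and the first and last headings agree.
\item In an {\it open} chain, each end is either {\it fixed} at a given heading or {\it loose}, {\it i.e.}, anywhere in its field of view. An end leg is charged \eqref{eq:F}, with $g$ at a fixed end and $\hat g$ at any other end. This charge is minimized over the arguments in $[-2\pi,2\pi]$ that represent an allowed end heading. If $N=1$, it is also minimized over the gear.
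\end{itemize}

The total charge bounds the length of a feasible path from above. Conversely, take a path whose interior waypoints are regular and whose arcs at loose ends are zero. Its charge is at most its length.

\begin{lemma}\label{l:chain}
In a separated instance, fix a stretch and its end conditions. If a chain exists, one whose charge is within $\varepsilon$ of the least can be found in time polynomial in $N$, the input size and $\log(1/\varepsilon)$. Its charge can be computed to the same accuracy.
\end{lemma}
\begin{proof}
Restrict the first interior value of $\xi$ to four consecutive windows. For a closed chain, require the last value to exceed the first by $2\pi j$, and try each of the $O(N)$ possible integers $j$.

Block numbers are nondecreasing in $\xi_i$. So the coordinatewise minimum $\xi\wedge\xi'$ and maximum $\xi\vee\xi'$ of two consistent sequences are consistent. Their charges sum to at most those of $\xi$ and $\xi'$. On a leg with equal block numbers, this is Lemma \ref{l:super}. On a leg with different block numbers the two terms are only permuted. The same is true on an end leg, whose charge depends on one variable.

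A {\it cell} is a component of the part of a window that lies in the field of view. The cells are intervals, and they are found by comparing algebraic numbers of bounded degree. Number the $O(N)$ relevant cells on each axis from left to right. For a consistent vector $c$ of cells, let $E(c)$ be the least charge within them. The previous paragraph gives
\[
E(c\wedge c')+E(c\vee c')\le E(c)+E(c').
\]
Encode $c$ by the set $S(c)=\{(i,m):m\le c_i\}$, in a ground set of size $K=O(N^2)$. These sets are closed under union and intersection. Consistency involves only neighboring indices, so dynamic programming decides whether a chain exists and finds the smallest members needed in Fact \ref{f:SFM}.

For fixed cells, the argument at each end ranges over a bounded number of points, if the end is fixed, or intervals, if it is loose. Each choice gives a convex Lipschitz function on a box. The function is evaluated by the one-dimensional concave maximizations \eqref{eq:F}. So the ellipsoid method \cite{GLS} computes a rational $\tilde E(c)$ within $\varepsilon'$ of $E(c)$, together with headings, in time polynomial in the size of the data and $\log(1/\varepsilon')$. This also settles the case $N=1$.

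Rounding may destroy submodularity. However, incomparable sets satisfy
\[
|S\cup S'|^2+|S\cap S'|^2-|S|^2-|S'|^2=2\,|S\setminus S'|\,|S'\setminus S|\ge2 .
\]
Hence $\tilde E(c)-2\varepsilon'|S(c)|^2$ is exactly submodular. Its minimizer, found by Fact \ref{f:SFM}, is within $2\varepsilon'(1+K^2)$ of optimal for $E$. Take $\varepsilon'=\varepsilon/(8+8K^2)$.
\end{proof}

For $0<\varepsilon<1$, the steps of $Patrol$ are as follows.

\begin{enumerate}
\item Set $m=\lceil\log_2(16/\varepsilon)\rceil$, $Q=8m+5$ and $L=2nQ+2m+1$. All chains below are optimized to accuracy $\varepsilon/(8n)$.
\item {\it Patrols without pins:} For each even $q\le2Q$, optimize the closed chain of $q$ laps.
\item {\it Patrols with pins:} Form a directed graph whose vertices are the ends of the arcs $I_0,\dots,I_{n-1}$. For every stretch of at most $L$ legs and every choice of such vertices at its two ends, optimize the open chain with these fixed ends and add it as an edge. Find a cycle with the least ratio of charge to number of legs.
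\item Return the candidate with the least charge per lap.
\end{enumerate}

\begin{theorem}\label{t:alg}
Under (H), $Patrol$ returns a periodic patrol of cost at most $\lambda+\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$. Under (H), a single pass within $\varepsilon$ of the shortest can be found within such a time bound as well.
\end{theorem}
\begin{proof}
The running time follows from Lemma \ref{l:chain} and a standard minimum ratio cycle computation. Take a tight sequence. Suppose first that it has no $L$ consecutive unpinned waypoints. Its pins then cut it into edges of the graph in step 3, and some vertex repeats. Between two occurrences of this vertex the length per lap is exactly $\lambda$. So step 3 supplies the required candidate.

Otherwise, relabel the waypoints so that those from $-m$ to $2nQ+m$ are unpinned. Consider the $Q$ shifts $(\theta_{i+2nj})_i$, $0\le j<Q$, on the range $|i|\le m$. Choose their consistent sequences with $\xi_0\in[0,2\pi)$, sort them, and append the smallest one plus $2\pi$. By Lemma \ref{l:order}, they have the same order at every $i$. At each $i$, at most four of the $Q$ adjacent pairs lie in different windows. Since $Q>4(2m+1)$, two different shifts share their windows throughout the range.

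Lift these two shifts with the same $\Omega_i$, $-m-1\le i\le m$. Let $\Delta_i\le\pi/3$ be the absolute difference of their values of $\chi_i$. For $-m\le i<m$, regularity and \eqref{eq:stat} give
\[
D_i\sin(\chi_i-\Omega_i)=h\Big(\frac{\chi_i-\chi_{i-1}}2\Big)-h\Big(\frac{\chi_{i+1}-\chi_i}2\Big).
\]
Subtracting the two equations yields $2\sqrt3\,\Delta_i\le\Delta_i+(\Delta_{i-1}+\Delta_{i+1})/2$. Hence
\[
\Delta_i\le\tfrac12\max(\Delta_{i-1},\Delta_{i+1}).
\]
So $\Delta_{-1}$ and $\Delta_0$ are at most $\delta=(\pi/3)2^{-m}$, and the two headings at $i=0$ differ by at most $\delta$.

The part of the tight sequence between these two headings has an even number $q\le2Q$ of laps. Its length is at most $q\lambda+\delta$, because the potential is 1-Lipschitz. Replace its last heading by its first. This gives a closed chain of charge at most $q\lambda+2\delta\le q\lambda+\varepsilon/4$, so step 2 supplies the required candidate.

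For a single pass, take a shortest path. Lemma \ref{l:regular} applies to its unpinned interior waypoints, since with free headings all later headings may be changed by $\pi$. At an unpinned end the arc is zero. Otherwise, moving the heading slightly toward the corresponding $\chi_i$ would decrease \eqref{eq:F}. The pins therefore cut the path into open chains, with loose ends only at $p_0$ and $p_{n-1}$. Optimize all $O(n^2)$ such chains to accuracy $\varepsilon/(8n)$, and take a shortest path in the resulting acyclic graph.
\end{proof}

\section{Periodicity of optimal patrols}\label{sec:period}

In this section the coordinates of the waypoints may be real.

\begin{theorem}\label{t:period}
Let the headings be free.

(a) If the instance is separated and $n$ is odd, some optimal patrol is periodic with two laps.

(b) For every $D>4$, there are uncountably many angles $\gamma\in(0,\pi)$ such that no periodic patrol is optimal for the four corners, in cyclic order, of the rhombus with side $D$ and angle $\gamma$.
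\end{theorem}

An optimal patrol always exists by Lemma \ref{l:potential}. With free headings no waypoint is pinned, so Lemma \ref{l:order} applies on every leg.

\begin{proof}[Proof of Theorem \ref{t:period}(a)]
Fix a potential. Let $A$ be the closed set of all real representatives of $\theta_0$ in tight sequences. By Lemma \ref{l:order}, a value $\xi_0=t\in A$ determines the whole sequence, and $\xi_n$ increases with $t$. Since $n$ is odd, $f(t)=-\xi_n$ represents $\theta_n$. Thus $f:A\to A$ is decreasing and $f(t+2\pi)=f(t)-2\pi$. It is continuous, because limits of tight sequences are tight.

The map $f^2=f\circ f$ is increasing and commutes with translation by $2\pi$. So its orbits are monotone, and any two stay a bounded distance apart. If the orbit of $t$ tended to $\pm\infty$, the orbit of $f(t)$ would tend to $\mp\infty$, which is impossible. Hence each orbit converges to a fixed point of $f^2$. The tight sequence through this point has $\theta_{2n}=\theta_0$.
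\end{proof}

For part (b), define for a tight sequence
\[
\sigma_i=\begin{cases}z_i,&i\text{ odd},\\1-z_i,&i\text{ even}.\end{cases}
\]
Then $\sigma_i=1$ exactly when $\xi_i$ lies in the right-hand window of its incoming block. So $\sigma_i$ is the increase in block number at waypoint $i$.

\begin{lemma}\label{l:rot}
Every separated instance with free headings has a number $\nu$ with the following property. For every potential, every tight sequence and every positive multiple $N$ of $2n$,
\[
\Big|\sum_{i=1}^N\sigma_i-\nu N\Big|\le2 .
\]
\end{lemma}
\begin{proof}
Take two sequences that are tight for one potential, with $\xi_0\le\xi_0'\le\xi_0+2\pi$. By Lemma \ref{l:order}, these inequalities persist at all indices. So the differences of their block numbers stay in $[0,2]$, and their sums $\sum_{i=1}^N\sigma_i$ differ by at most 2. Apply this to the shifts of a sequence by multiples of $2n$. The average of $\sigma_i$ over $jN$ terms is then within $2/N$ of its average over $N$ terms. Hence the averages converge to a common limit $\nu$, which satisfies the stated bound.

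It remains to compare two potentials. Along a sequence that is tight for the first, the nonnegative reduced lengths for the second have bounded sums. They therefore tend to zero. A limit of its shifts by multiples of $2n$ is tight for both potentials, so both give the same $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:period}(b)]
Label the corners counterclockwise, so that $\tau_i=\gamma$ for even $i$ and $\tau_i=\pi-\gamma$ for odd $i$. The degenerate rhombi with $\gamma=0$ and $\gamma=\pi$ are also separated instances.

Let $\gamma_j\to\gamma\in[0,\pi]$. For each $j$, take a potential normalized by $U_0(0)=0$, and a lifted tight sequence with $\theta_0\in[0,2\pi]$. The lengths $d_i$ converge uniformly by Lemma \ref{l:formula}, and so $\lambda$ converges. Along a subsequence, the potentials converge uniformly and the lifts converge term by term. The limits are a potential and a lifted tight sequence for $\gamma$.

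If $0<\gamma<\pi$, each $z_i$ is eventually constant along this subsequence. Lemma \ref{l:rot} then gives $|\nu(\gamma_j)-\nu(\gamma)|\le4/N$ for every fixed $N$ and all large $j$. Hence $\nu$ is continuous on $(0,\pi)$.

For all small $\gamma>0$, every tight sequence has $z_i=0$ for even $i$ and $z_i=1$ for odd $i$. Otherwise, shift by whole laps to bring an exception into the first lap, and let $\gamma\to0$. The limit would be a lifted tight sequence with $|\Omega_i-\Omega_{i-1}|=\pi$, contrary to regularity. Thus $\nu=1$ for small $\gamma$. In the same way, $\nu=0$ for $\gamma$ near $\pi$.

So $\nu$ takes every irrational value in $(0,1)$. A periodic optimal patrol is tight and has a periodic sequence $(\sigma_i)$, which makes $\nu$ rational. No such patrol exists at the angles where $\nu$ is irrational.
\end{proof}

\section{Conclusions}

The heading of a Reeds-Shepp robot carries enough information between laps to make optimal patrolling with field of view constraints PSPACE-complete at binary accuracy. Under (H), optimal headings keep their order from one unpinned waypoint to the next, and this leads to a polynomial-time algorithm. For separated waypoints and free headings, the same order gives a two-lap optimum for odd $n$, and rhombi with no periodic optimum. The algorithm has not been implemented. We do not know the complexity for separated instances that have both field of view constraints and flat waypoints, or for a fixed minimum spacing below $4\rho$. It is also open whether a rhombus with rational corners can lack a periodic optimum.

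\section*{Appendix}

The two estimates below are used for the short legs in section \ref{sec:hard}.

\begin{lemma}\label{l:short}
(a) Let a trajectory of \eqref{eq:model} have duration $T$ and displacement $\delta e(\omega)$. Regard its heading as a continuous real function, with range of length $R$ and median $\mu$. Then
\[
4\delta\,|\sin(\omega-\mu)|\le T^2-(T-R)^2,\qquad 2R-T\le|\theta(T)-\theta(0)|\le T .
\]

(b) Let $0<a\le\pi$, and let a vector have components $\Delta_\parallel$ along $e(\mu)$ and $\Delta_\perp$ across it. If
\begin{equation}\label{eq:reach}
\frac{|\Delta_\parallel|}{2\sin(a/2)}+\frac{|\Delta_\perp|}{2(1-\cos(a/2))}\le1,
\end{equation}
then the robot can move by this vector in time $a$, while its heading turns from $\mu-a/2$ to $\mu+a/2$. The same holds for the opposite turn.
\end{lemma}
\begin{proof}
(a) The displacement across $e(\mu)$ is at most $\int_0^T|\theta-\mu|\,dt$. Put $R_+=\max\theta-\mu$ and $R_-=\mu-\min\theta$. For $0<r<R_+$, the heading spends a time of at least $r$ in $(\mu,\mu+r)$. So it exceeds $\mu+r$ for a time of at most $T/2-r$. The same holds below $\mu$. Therefore
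\[
\int_0^T|\theta-\mu|\,dt\le\frac{TR}2-\frac{R_+^2+R_-^2}2\le\frac{TR}2-\frac{R^2}4=\frac{T^2-(T-R)^2}4 .
\]
The total variation of the heading is at most $T$. It is at least $|\theta(T)-\theta(0)|$ and at least $2R-|\theta(T)-\theta(0)|$, which gives the remaining inequalities.

(b) Fix the turn at unit rate. The displacement is linear in the control $u_1$, so the attainable displacements form a convex set that is symmetric about the origin. The control $u_1=1$ gives $2\sin(a/2)$ along $e(\mu)$. The control $u_1=\operatorname{sgn}(\theta-\mu)$ gives $2(1-\cos(a/2))$ across it. Inequality \eqref{eq:reach} describes the convex hull of these two vectors and their negatives.
\end{proof}

\end{document}
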